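\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{The Exact Price of Greedy Allocation for Online Estimation\\ of Correlated Gaussian Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an agent that must predict $n$ quantities at every time step but can observe only one of them. For independent quantities, greedy variance reduction minimizes the cumulative mean squared error. Under correlation this fails: an observation can become far more valuable after another has been made, and the guarantees in the literature depend on the covariance matrix. We determine how much the greedy policy can lose. For every Gaussian prior, all noise levels and every horizon, its cumulative prediction error is at most $3+2\sqrt2\approx5.83$ times that of the best adaptive policy, and this constant is exact, even without noise. If the agent only secures a fraction $\alpha$ of the best variance reduction, the exact ratio is $(3+\sqrt{9-\alpha^2})/\alpha$. We also bound the error in the hidden means. When each arm is observed once at the start, the greedy policy is within a factor $2.55$ of optimal at every time step, and it can lose a factor arbitrarily close to $2$.
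\end{abstract}

\section{Introduction}
The subject of this paper is the monitoring of $n$ correlated hidden variables, called arms, with one observation per time step. At every step the agent reports a prediction for all arms and pays its squared error. Both the choice of observations and their order therefore matter.

Satsangi \cite{satsangi} recently analyzed this objective for independent Bernoulli arms. Among fixed action sequences, it is optimal to keep choosing the observation that most reduces the current error, so planning has no value. In most monitoring tasks, however, the arms are not independent. Neighboring sensors see related signals, which is the reason a few readings can describe a whole field.

The greedy rule still makes sense under correlation, and it is a standard method in active learning \cite{cohn} and column subset selection \cite{altschuler,fornace}. Its optimality proof does not survive. That proof needs the value of an arm to depend only on how often the arm has been observed, and to fall with each observation. With correlation, two observations can each be nearly useless and together reveal everything.

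We show that the value of planning is nevertheless bounded, and we compute it. The analysis follows the eigenvalues of the posterior covariance in place of the observation counts. We make the following contributions.
\begin{itemize}
\item We prove that the cumulative prediction loss of the greedy policy is at most $3+2\sqrt2$ times the optimum, for every covariance matrix and every horizon, and we give the corresponding constant for approximately greedy policies (Theorem~\ref{th:upper}).
\item We construct instances showing that none of these constants can be improved (Theorem~\ref{th:lower}).
\item Under noisy observations, we determine the worst-case ratio for the error in the hidden means up to an additive $0.59$ at every signal-to-noise ratio (Theorem~\ref{th:snr}). We also give a bound with an additive logarithmic term that needs no signal-to-noise assumption (Theorem~\ref{th:additive}).
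\end{itemize}

\section{Related Work}
Our objective is that of \cite{satsangi}, whose result is tied to Neyman allocation and marginal analysis \cite{neyman,fox}. These concern losses that are sums of one term per arm. Like the optimality theorem of \cite{satsangi}, our results take the second moments as known.

Summing a loss over all prefixes of a sequence gives a min-sum ordering problem. Greedy has ratio exactly $4$ for min-sum set cover \cite{flt}, and the bound extends to submodular functions \cite{streeter}. The framework of \cite{happach} dispenses with submodularity of the reward, but it needs an oracle for an approximately densest \emph{set}, which a one-step rule does not provide. Variance reduction is submodular only in special cases. Jain, Seth and Tomar \cite{jain} show that, for repeated noisy measurements, this happens exactly when sign changes make all off-diagonal entries of the precision matrix nonpositive. Other guarantees use the submodularity ratio or similar parameters \cite{daskempe18,bian,chamon,harshaw,jain}, which can be arbitrarily close to zero.

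Closest to our work is the literature on column subset selection, which is the noiseless case of our problem with a single fixed budget. The bound of \cite{altschuler} for greedy depends on the smallest singular value of the optimal columns. Fornace and Lindsey \cite{fornace} compare greedy with determinantal sampling and, through it, with the spectrum. Miller and Stovall \cite{miller} analyze rules between random and greedy selection. They show that $k/\varepsilon+k\log(1/(\varepsilon\eta))$ columns come within a factor $1+\varepsilon$ of the best rank-$k$ error, where $\eta$ is that error divided by the initial one. Sharper bounds are known for randomly pivoted Cholesky \cite{cetw,epperly,divan}, but they use its sampling distribution and do not cover greedy selection.

We take from this literature the fact that the greedy step is at least as good as a step drawn in proportion to residual variance \cite{dv,cetw,miller}. These works do not study the cumulative loss. Once the question is posed, a one-step inequality of \cite{miller} yields a ratio of $8$ without noise (Remark~\ref{rem:eight}). To our knowledge, no covariance-free ratio for this loss has been stated before, and the exact ratio is new.

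\section{Background}
We recall two standard facts, which are used throughout.

\paragraph{Gaussian conditioning.} Let $\theta\in\mathbb R^n$ be Gaussian with covariance $P$. After observing $\theta_a$ plus independent Gaussian noise of variance $s_a\ge0$, the posterior is Gaussian with covariance
\begin{equation}\label{eq:update}
P-\frac{Pe_ae_a^\top P}{P_{aa}+s_a},
\end{equation}
whatever value was observed \cite{rw}. Here $e_a$ is the $a$-th basis vector, and $0/0=0$ throughout. The posterior mean minimizes the expected squared error, and the minimum is the trace of the posterior covariance.

\paragraph{Counting eigenvalues.} For $P\succeq0$ with eigenvalues $\mu_1\ge\dots\ge\mu_n$, let $N(y)=\#\{j:\mu_j>y\}$. Writing $x_+=\max(x,0)$, we have for every integer $k\ge0$
\begin{equation}\label{eq:layer}
\int_0^\infty\big(N(y)-k\big)_+\,dy=\sum_{j>k}\mu_j .
\end{equation}
By eigenvalue interlacing \cite{hj}, subtracting a positive semidefinite matrix of rank one lowers each $N(y)$ by either $0$ or $1$.

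\section{Problem Setting}
Write $[n]=\{1,\dots,n\}$. The hidden vector is $\theta\sim\mathcal N(0,\Sigma)$, where $\Sigma\succeq0$ is arbitrary and has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Arm $a$ has noise variance $s_a\ge0$, and $S=\sum_as_a$. The agent knows $\Sigma$ and the $s_a$. At each time step $t\in[h]$:
\begin{enumerate}
\item every arm produces an outcome $z_{a,t}=\theta_a+\xi_{a,t}$, with independent noise $\xi_{a,t}\sim\mathcal N(0,s_a)$;
\item the agent reports a vector $\hat\theta_{t-1}$ computed from its earlier observations;
\item the agent picks an arm $a_t$ and sees $z_{a_t,t}$.
\end{enumerate}
A policy $\pi$ may be randomized and may depend on the horizon and on all earlier observations. Its \emph{estimation loss} and \emph{prediction loss} are
\[
\Lambda_h(\pi)=\E\sum_{t\in[h]}\|\theta-\hat\theta_{t-1}\|^2,
\qquad
L_h(\pi)=\E\sum_{t\in[h]}\|z_t-\hat\theta_{t-1}\|^2=\Lambda_h(\pi)+hS .
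\]
The two losses have the same minimizers, and they coincide when observations are exact. We always let $\hat\theta_{t-1}$ be the posterior mean, since no other report does better.

Let $P_t$ be the posterior covariance after $t$ observations, and let $T_t=\tr P_t$. Thus $P_0=\Sigma$, and $P_t$ is obtained from $P_{t-1}$ by Equation~\eqref{eq:update}. This holds for adaptive policies as well, because each action is conditionally independent of $\theta$ given the history. Let $N_t(y)$ be the number of eigenvalues of $P_t$ above $y$.

\section{From Losses to Rewards and Eigenvalues}
Define the reward of arm $a$ at time $t$ as the drop in error that it would cause,
\[
R_t(a)=\frac{(P_{t-1}^2)_{aa}}{(P_{t-1})_{aa}+s_a},
\]
and write $g_t=R_t(a_t)=T_{t-1}-T_t$. For $\alpha\in(0,1]$, a policy is \emph{$\alpha$-greedy} if $g_t\ge\alpha\max_aR_t(a)$ at every step. It is \emph{greedy} if this holds with $\alpha=1$. Our benchmark is
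\[
B_h=\sum_{t=0}^{h-1}\tau_t,\qquad\text{where}\quad\tau_t=\sum_{j>t}\lambda_j .
\]
This is the estimation loss of an agent that observes the principal components of $\theta$ exactly, in decreasing order of variance. The next lemma collects known facts.

\begin{lemma}\label{lem:basic}
Every policy satisfies $T_t\ge\tau_t$ for all $t$, and
\begin{equation}\label{eq:value}
\Lambda_h(\pi)=\E\sum_{t=0}^{h-1}T_t=h\tr\Sigma-\E\sum_{t\in[h]}(h-t)g_t\ \ge\ B_h .
\end{equation}
Every $\alpha$-greedy policy satisfies
\begin{equation}\label{eq:gain}
g_t\,(T_{t-1}+S)\ge\alpha\tr P_{t-1}^2 .
\end{equation}
\end{lemma}
\begin{proof}
Interlacing gives $N_t(y)\ge(N_0(y)-t)_+$, so $T_t\ge\tau_t$ by Equation~\eqref{eq:layer}. The conditional estimation error at step $t$ is $T_{t-1}=\tr\Sigma-g_1-\dots-g_{t-1}$, which gives Equation~\eqref{eq:value}. Finally, multiply $g_t\ge\alpha R_t(a)$ by $(P_{t-1})_{aa}+s_a$ and sum over $a$ to get Equation~\eqref{eq:gain}.
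\end{proof}

\section{Near-Optimality of the Greedy Policy}\label{sec:upper}
Equation~\eqref{eq:value} has the same form as the reward identity of \cite{satsangi}, but the exchange argument used there no longer applies. For a counterexample, let $X,Z$ be independent standard Gaussians, let $\varepsilon>0$ be small, and take
\[
\theta_1=X,\qquad\theta_2=\varepsilon Z,\qquad\theta_3=\varepsilon(Z+\varepsilon X),\qquad s_1=1,\quad s_2=s_3=0 .
\]
Arm~2 is a suppressor variable in the sense of \cite{daskempe08}. The reward of arm~3 is $O(\varepsilon^2)$ at first, and at least $1$ after arm~2 has been observed. The best single observation is arm~1, while the best pair is $\{2,3\}$. So rewards can increase, and optimal allocations are not nested.

\begin{theorem}\label{th:upper}
Let $\alpha\in(0,1]$ and
\[
C_\alpha=\frac{3+\sqrt{9-\alpha^2}}{\alpha}.
\]
For all $\Sigma$, all noise variances and every horizon $h$, every $\alpha$-greedy policy $\pi^g$ satisfies
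\[
L_h(\pi^g)\le C_\alpha\,(B_h+hS)\le C_\alpha\min_\pi L_h(\pi).
\]
In particular, the greedy policy is within a factor $C_1=3+2\sqrt2$ of optimal.
\end{theorem}

The proof first turns Equation~\eqref{eq:gain} into an inequality that is additive over the levels $y$. Each level then gives a one-dimensional control problem for the count $N_t(y)$, which we solve with an explicit potential. Set
\[
r=\sqrt{\frac{3-\alpha}{3+\alpha}}\in\Big[\tfrac1{\sqrt2},1\Big),\qquad
\kappa=\frac{1-r}{r},\qquad m=\frac{1+r^2}{2r},\qquad C=C_\alpha .
\]
Then
\begin{equation}\label{eq:constants}
\alpha=\frac{3(1-r^2)}{1+r^2},\qquad C=\frac{1+r}{1-r},\qquad1\le m\le1.07,\qquad 2+3m\le C .
\end{equation}
Define the increasing, continuously differentiable function
\[
\psi(z)=
\begin{cases}
\dfrac{3z}{r(1+z)}, & 0\le z\le\kappa,\\[2ex]
\dfrac{3(1-r^2)}{r}-\dfrac{3r\kappa^2}{z}, & z\ge\kappa .
\end{cases}
\]
This choice is suggested by the worst case: up to scaling, $\psi'$ is the eigenvalue profile that persists in the instances of Section~\ref{sec:lower}.

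\begin{lemma}\label{lem:linear}
Let $P\succeq0$ have eigenvalue counting function $N$, and let $g,b\ge0$ satisfy $gb\ge\alpha\tr P^2$. Then for every real $u>0$,
\[
\int_0^\infty u\,\psi\big(N(y)/u\big)\,dy\le m\,(ug+b).
\]
\end{lemma}
\begin{proof}
Let $c_j=\int_{j-1}^j\psi'(x/u)\,dx$. Then $u\psi(N(y)/u)=\sum_{j\le N(y)}c_j$, so the left-hand side equals $\sum_jc_j\mu_j$, where $\mu_1\ge\mu_2\ge\cdots$ are the eigenvalues of $P$. Integrating the two pieces separately and using $1+\kappa=1/r$,
\[
\int_0^\infty\psi'(z)^2\,dz=\frac{3(1-r^3)}{r^2}+3r^2\kappa=\frac{3(1-r^4)}{r^2}=4m^2\alpha .
\]
By Jensen's inequality, $\sum_jc_j^2\le\int_0^\infty\psi'(x/u)^2dx=4m^2\alpha u$. The Cauchy--Schwarz inequality now gives
\[
\sum_jc_j\mu_j\le2m\sqrt{u\,\alpha\tr P^2}\le2m\sqrt{ugb}\le m(ug+b).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:level}
Let $F(x,u)=(1+2m)x-u\psi(x/u)$, with $F(x,0)=(1+2m)x$. Let $x:[0,h]\to[0,\infty)$ be continuous and piecewise linear, with slopes in $[-1,0]$ and $x(0)=k$. Then
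\[
\int_0^hF(x(u),u)\,du\le mh\,x(h)+C\int_0^h(k-u)_+\,du .
\]
\end{lemma}
\begin{proof}
The claim is trivial for $k=0$.

\emph{Case 1: $k>h$.} We have $F(x,u)\le(1+2m)x$, as well as $x(u)\le k$ and $x(u)\le x(h)+h-u$. Hence, by Equation~\eqref{eq:constants},
\[
\int_0^hF\,du-mh\,x(h)\le(1+m)kh+\frac{mh^2}2\le\frac{(2+3m)kh}{2}\le C\Big(kh-\frac{h^2}2\Big).
\]

\emph{Case 2: $0<k\le h$.} Put $\beta=3/r-(1+2m)=(1-r)(2+r)/r$, which lies in $(0,2)$. On the quadrant $x,u\ge0$ without the origin, define
\[
W(x,u)=
\begin{cases}
\dfrac C2x^2-(1+2m)xu+\dfrac{3(1-r^2)}{2r}u^2-r\kappa^2\dfrac{u^3}{x}, & x\ge\kappa u,\\[2ex]
\dfrac{x^3}{r(x+u)}-\dfrac\beta2x^2, & x\le\kappa u .
\end{cases}
\]
In the first region let $w=\kappa u/x\in[0,1]$. Differentiation gives
\begin{equation}\label{eq:regionone}
W_u=-F,\qquad W_x=\frac{x}{1-r}\,(1-w)\big(1+r-r^2w(1+w)\big)\ge0 .
\end{equation}
In the second region let $v=x/(x+u)\in[0,1-r]$. There $F=3xv/r-\beta x$, and
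\begin{equation}\label{eq:regiontwo}
W_u=W_x-F,\qquad W_x=-\frac xr\,(1-r-v)(2+r-v)\le0 .
\end{equation}
On the common ray, where $w=1$ and $v=1-r$, both formulas have gradient $(W_x,W_u)=(0,-F)$. Both are homogeneous of degree two, so Euler's identity $2W=xW_x+uW_u$ shows that their values agree there too. Thus $W$ is well defined and continuously differentiable.

Along the path, $\frac{d}{du}W(x(u),u)$ equals $-F+x'W_x$ in the first region and $-F+(1+x')W_x$ in the second. As $-1\le x'\le0$, Equations~\eqref{eq:regionone} and~\eqref{eq:regiontwo} show that it is at most $-F$ in both. Therefore
\[
\int_0^hF\,du\le W(k,0)-W(x(h),h)=\frac C2k^2-W(x(h),h).
\]
In the second region, $W\ge-\beta x^2/2\ge-x^2$. In the first, $W(x,h)\ge W(\kappa h,h)\ge-(\kappa h)^2\ge-x^2$. Since $x(h)\le k\le h$, it follows that $-W(x(h),h)\le x(h)^2\le mh\,x(h)$. This proves the claim, because $\int_0^h(k-u)_+du=k^2/2$.
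\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Fix any realized action sequence of $\pi^g$. The only property of the policy that we use is Equation~\eqref{eq:gain}.

\emph{Step 1: interpolate.} Let $x_y(u)$, $T(u)$ and $\tau(u)$ be the piecewise linear interpolations in $t$ of $N_t(y)$, $T_t$ and $\tau_t$. By interlacing, $x_y$ has slopes in $\{-1,0\}$. By Equation~\eqref{eq:layer} and the integrality of $N_0(y)$,
\[
\int_0^\infty x_y(u)\,dy=T(u),\qquad\int_0^\infty\big(N_0(y)-u\big)_+\,dy=\tau(u).
\]
Write
\[
I=\int_0^hT(u)\,du,\qquad d=T_0-T_h,\qquad\Psi=\int_0^h\!\!\int_0^\infty u\,\psi\big(x_y(u)/u\big)\,dy\,du,
\]
and note that $\sum_{t=0}^{h-1}T_t=I+d/2$.

\emph{Step 2: integrate over time.} For $u\in(t-1,t)$ we have $x_y(u)\le N_{t-1}(y)$ and $g_t=-T'(u)$. Since $\psi$ is increasing, Equation~\eqref{eq:gain} and Lemma~\ref{lem:linear} give
\[
\int_0^\infty u\,\psi\big(x_y(u)/u\big)\,dy\le m\big(-uT'(u)+T_{t-1}+S\big).
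\]
Integration by parts gives $\int_0^h-uT'(u)\,du=I-hT_h$. Hence
\[
\Psi\le m\big(2I-hT_h+d/2+hS\big).
\]

\emph{Step 3: integrate over levels.} Apply Lemma~\ref{lem:level} to each $x_y$ and integrate over $y$:
\[
(1+2m)I-\Psi\le mhT_h+C\int_0^h\tau(u)\,du .
\]
Adding the last two inequalities yields
\begin{equation}\label{eq:master}
\int_0^hT(u)\,du\le C\int_0^h\tau(u)\,du+mhS+\frac{md}2 .
\end{equation}

\emph{Step 4: return to sums.} Since $T_0=\tau_0$ and $T_h\ge\tau_h$, we have $\int_0^h\tau=B_h-(\tau_0-\tau_h)/2\le B_h-d/2$. Using $1+m\le C$,
\begin{equation}\label{eq:sum}
\sum_{t=0}^{h-1}T_t\le CB_h+mhS+(1+m-C)\frac d2\le CB_h+mhS .
\end{equation}
Taking expectations and adding $hS$ gives $L_h(\pi^g)\le C(B_h+hS)$. By Lemma~\ref{lem:basic}, every policy has $L_h(\pi)\ge B_h+hS$.
\end{proof}

\begin{remark}
For $S=0$ and $\Sigma=A^\top A$, the theorem is a statement about column subset selection. Let $\Pi_t$ project onto the span of the first $t$ greedily selected columns of $A$, and let $A_t$ be a best approximation of $A$ of rank at most $t$. Then for every matrix $A$ and every $h$,
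\[
\sum_{t=0}^{h-1}\|A-\Pi_tA\|_F^2\le(3+2\sqrt2)\sum_{t=0}^{h-1}\|A-A_t\|_F^2 .
\]
\end{remark}

\begin{remark}\label{rem:eight}
A weaker constant has a short proof. For $S=0$, \cite[Lemma~2.1]{miller} implies that greedy satisfies $kg_t\ge(T_{t-1}-\tau_k)_+^2/T_{t-1}\ge T_{t-1}-2\tau_k$ for all $k\ge1$. Taking $k=\lceil t/2\rceil$ gives $(t+1)g_t\ge2T_{t-1}-4\tau_{\lceil t/2\rceil}$, and summing over $t$ gives the ratio $8$. The exact constant also uses the fact that a single observation lowers each count $N_t(y)$ by at most one, which is the role of the second region in Lemma~\ref{lem:level}.
\end{remark}

\section{Tightness of the Ratio}\label{sec:lower}
Theorem~\ref{th:upper} compares greedy with an agent that can observe principal components. One might expect a smaller ratio against policies that must observe arms. The next result rules this out.

\begin{theorem}\label{th:lower}
For every $\alpha\in(0,1]$ and $c<C_\alpha$, there are an instance with $S=0$, a horizon $h$ and an $\alpha$-greedy policy $\pi^g$ such that $L_h(\pi^g)>c\min_\pi L_h(\pi)$. For $\alpha=1$, the greedy action is unique at every step.
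\end{theorem}

The instance has independent factors whose variances decay like $j^{-2}$, a profile familiar from min-sum set cover \cite{flt}. Decoy arms lead greedy to remove a fixed fraction of the largest remaining factor at each step. Other arms reveal whole factors, but only after one observation of almost no immediate value.

\begin{proof}
\emph{Step 1: split the factors into pieces.} Fix a transcendental $q\in(0,r)$ with $(1+q)/(1-q)>c$. The numbers $jq^{-\ell}$, for integers $j\ge1$ and $\ell\ge0$, are distinct. List them as $k_1<k_2<\cdots$, and let $j(i)$ be the value of $j$ that produces $k_i$. The number of them up to $k$ is $\sum_\ell\lfloor kq^\ell\rfloor=k/(1-q)+O(\log k)$, so $k_i\sim(1-q)i$. Define
\[
v_i=\frac{1-q^2}{k_i^2},\qquad\mu_{j,i}=\sum_{i'\ge i:\ j(i')=j}v_{i'} .
\]
For $z>0$, let $\varphi(z)$ be the first of $z,z/q,z/q^2,\dots$ that is at least $1$. Summing the geometric series gives $\mu_{j,i}=\big(k_i\,\varphi(j/k_i)\big)^{-2}\le j^{-2}$.

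For $p>1$, the function $\varphi^{-p}$ is bounded, has countably many discontinuities, and equals $z^{-p}$ on $[1,\infty)$. Its Riemann sums therefore converge to
\[
\int_0^\infty\varphi^{-p}=\frac1{p-1}+\sum_{\ell\ge1}q^\ell\,\frac{1-q^{p-1}}{p-1}=\frac{1-q^p}{(p-1)(1-q)} .
\]
The cases $p=2$ and $p=4$ give, as $i\to\infty$,
\begin{equation}\label{eq:asymptotic}
\sum_j\mu_{j,i}\sim\frac{1+q}{k_i}\sim\frac{1+q}{1-q}\cdot\frac1i,
\qquad
\sum_j\mu_{j,i}^2\sim\frac{(1+q)(1+q^2)}{3k_i^3}.
\end{equation}
Since $q<r$, Equation~\eqref{eq:constants} gives $\alpha(1+q^2)/3<1-q^2$. Hence there is an $i_0$ such that
\begin{equation}\label{eq:decoy}
v_i>\alpha\,\frac{\sum_j\mu_{j,i}^2}{\sum_j\mu_{j,i}}\qquad\text{for all }i\ge i_0 .
\end{equation}
Given $h$, delete all pieces $v_i$ with $i>i_1$ and redefine $\mu_{j,i}$ accordingly. Choose $i_1\ge i_0+h$ so large that the deleted pieces sum to at most $1/h$ and Equation~\eqref{eq:decoy} still holds for the finitely many $i$ with $i_0\le i<i_0+h$.

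\emph{Step 2: define the arms.} Let $Z,Y_{i_0},\dots,Y_{i_1}$ be independent standard Gaussians. Let $J$ be a power of two with $J\ge j(i)$ for all $i\le i_1$. The factors are
\[
X_j=\sum_{i_0\le i\le i_1:\ j(i)=j}\sqrt{v_i}\,Y_i,\qquad j\in[J].
\]
Let $H$ be a normalized Hadamard matrix, so that $H$ is orthogonal with entries $\pm J^{-1/2}$. There are three kinds of arms, all observed exactly:
\begin{itemize}
\item the \emph{main arms}, which are the $J$ coordinates of $HX$;
\item the \emph{decoys} $\varepsilon Y_i$, for $i_0\le i\le i_1$;
\item the \emph{keys} $\varepsilon Z$ and $\varepsilon(Z+\varepsilon X_j)$, for $j\in[J]$.
\end{itemize}
The parameter $\varepsilon>0$ is chosen last, and constants in $O(\varepsilon^2)$ may depend on all earlier choices. The decoys and keys have total variance $O(\varepsilon^2)$.

\emph{Step 3: greedy follows the decoys.} Suppose that exactly the decoys $i_0,\dots,i-1$ have been observed, where $i_0\le i<i_0+h$. The factors are then conditionally independent with variances $\mu_{j,i}$. Because $H$ is orthogonal, the reward of any arm $a$ is
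\[
\frac{\sum_j\Cov(X_j,\theta_a)^2}{\Var(\theta_a)}+O(\varepsilon^2),
\]
with all moments conditional on the history. For a main arm the fraction equals $\sum_j\mu_{j,i}^2/\sum_j\mu_{j,i}$. For decoy $i'$ it equals $v_{i'}$ if $i'\ge i$, and $0$ otherwise. For a key it is at most $\varepsilon^2$. The sequence $v_{i'}$ is strictly decreasing. By Equation~\eqref{eq:decoy}, decoy $i$ is therefore an $\alpha$-greedy choice for all small $\varepsilon$, and it is the only greedy choice when $\alpha=1$.

Let $\pi^g$ observe the decoys in order. Since $i_0$ does not depend on $h$, Equation~\eqref{eq:asymptotic} gives
\[
L_h(\pi^g)\ge\sum_{i=i_0}^{i_0+h-1}\sum_j\mu_{j,i}=\Big(\frac{1+q}{1-q}+o(1)\Big)\log h\qquad(h\to\infty),
\]
where the deleted pieces change the sum by at most $1$.

\emph{Step 4: a better policy.} Observe $\varepsilon Z$, and then the other keys in the order $j=1,2,\dots$. After $t\ge1$ observations, all factors $X_j$ with $j<t$ are known. The error is then at most $\sum_{j\ge t}j^{-2}+O(\varepsilon^2)\le1/t+1/t^2+O(\varepsilon^2)$. For small $\varepsilon$ the loss is thus at most $\log h$ plus an absolute constant. The ratio of the two losses exceeds $c$ for large $h$.
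\end{proof}

\begin{remark}
Unequal variances are not essential. The main arms have a common variance, and rescaling an exactly observed arm does not change what it reveals. We may therefore scale every arm to variance one and include sufficiently many copies of each main arm. So Theorem~\ref{th:lower} also holds when $\Sigma$ is a correlation matrix.
\end{remark}

\section{Estimation Loss under Noisy Observations}
When $S>0$, the prediction loss includes the unavoidable term $hS$. We now remove this term and study $\Lambda_h$. The worst-case ratio is then governed by the signal-to-noise ratio.

\begin{theorem}\label{th:snr}
Let $\rho>0$, and suppose that $s_a>0$ and $\Sigma_{aa}\le\rho s_a$ for all $a$. Let $T_k^*$ be the smallest posterior trace attainable with $k$ observations. The greedy policy $\pi^g$ satisfies
\[
T_k\le D_\rho\,T_k^*\quad\text{for every }k,\qquad\text{where}\quad D_\rho=\frac1{1-e^{-1/(1+\rho)}}<\rho+1.59 .
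\]
Hence $\Lambda_h(\pi^g)\le D_\rho\min_\pi\Lambda_h(\pi)$ for every $h$. In this last inequality, $D_\rho$ cannot be replaced by any constant below $\rho+1$.
\end{theorem}

In \cite{satsangi}, each arm is observed once before the first time step. After that, arm $a$ has posterior variance at most $s_a$, so the theorem applies with $\rho=1$ whatever the prior. In that protocol, the worst-case ratio under correlation lies between $2$ and $2.55$. The upper bound combines two known ingredients: the factor $1+\rho$ from bounds on the submodularity ratio \cite{harshaw,jain}, and a Cauchy--Schwarz step familiar from A-optimal design \cite{madan}.

\begin{proof}
\emph{Upper bound.} Assume $\Sigma\ne0$ and $k\ge1$, so that all traces below are positive. Let an optimal allocation observe arm $a$ exactly $n_a$ times, with posterior covariance $P^*$. If $\Sigma$ is invertible, then $(P^*)^{-1}=\Sigma^{-1}+\diag(n_a/s_a)$. For $0\preceq P\preceq\Sigma$ we have $P\Sigma^{-1}P\preceq P$, so by Cauchy--Schwarz
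\[
(\tr P)^2\le\tr(P^*)\,\tr\big(P(P^*)^{-1}P\big)\le\tr(P^*)\Big(\tr P+\sum_a\frac{n_a(P^2)_{aa}}{s_a}\Big).
\]
The outer inequality extends to singular $\Sigma$ by using $\Sigma+\delta I$ and letting $\delta\to0$. Take $P=P_{t-1}$. Since $P_{aa}\le\rho s_a$, we have $(P^2)_{aa}/s_a\le(1+\rho)R_t(a)\le(1+\rho)g_t$. Thus $T_{t-1}^2\le T_k^*\big(T_{t-1}+k(1+\rho)g_t\big)$, and
\[
\frac1{T_t}-\frac1{T_{t-1}}\ge\frac{g_t}{T_{t-1}^2}\ge\frac1{k(1+\rho)}\Big(\frac1{T_k^*}-\frac1{T_{t-1}}\Big).
\]
Iterating for $t=1,\dots,k$ gives $1/T_k^*-1/T_k\le e^{-1/(1+\rho)}/T_k^*$, which is the claim.

\emph{Lower bound.} Let $1<c<1+b<1+\rho$ and $\eta=\sqrt{\rho-b}$. With $X,Z$ independent standard Gaussians, take
\[
\theta_1=X,\quad s_1=c/\eta^2,\qquad\theta_2,\theta_3=\varepsilon(\sqrt b\,Z\pm\eta X),\quad s_2=s_3=\varepsilon^2 .
\]
Then $\Sigma_{aa}\le\rho s_a$ for each arm. Every reward is the drop in the variance of $X$ plus $O(\varepsilon^2)$. As long as only arm~1 has been observed, arm~1 adds $\eta^2/c$ to the precision of $X$, and either other arm adds the smaller amount $\eta^2/(1+b)$. For given $h$ and small $\varepsilon$, greedy therefore always observes arm~1, and its estimation loss is $(c/\eta^2+o(1))\log h$. Now alternate between arms~2 and~3. The difference of each pair of outcomes adds $2\eta^2$ to the precision of $X$, so the estimation loss is at most $(1/\eta^2+o(1))\log h$. The ratio is at least $c-o(1)$.
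\end{proof}

So no constant ratio for $\Lambda_h$ holds uniformly in $\rho$. A logarithmic additive term restores one.

\begin{theorem}\label{th:additive}
For every instance, every $h$ and every $\alpha\in(0,1)$, the greedy policy satisfies
\[
\Lambda_h(\pi^g)\le C_\alpha B_h+\sum_{\ell\in[h]}\sum_{j\in[n]}\min\Big\{2\lambda_j,\frac{S}{(1-\alpha)\ell}\Big\}
\le C_\alpha B_h+\frac{nS(1+\log h)}{1-\alpha}.
\]
\end{theorem}
\begin{proof}
Since $T_t$ is nonincreasing, the steps $t\in[h]$ with $T_{t-1}\ge\alpha(T_{t-1}+S)$ form an initial segment $[h']$, possibly empty. At these steps, Equation~\eqref{eq:gain} for the greedy policy gives $g_tT_{t-1}\ge\alpha\tr P_{t-1}^2$. This is Equation~\eqref{eq:gain} with parameter $\alpha$ and with $S$ replaced by $0$. By Equation~\eqref{eq:sum}, $\sum_{t\in[h']}T_{t-1}\le C_\alpha B_h$.

At any later step $t=h'+\ell$ we have $T_{t-1}+S<S'$, where $S'=S/(1-\alpha)$. Hence $g_t\ge\sum_j\mu_j^2/S'$, where $\mu_j\le\lambda_j$ are the eigenvalues of $P_{t-1}$. The quantity $\ell\mu_j^2/S'$ is at least $2\mu_j-S'/\ell$, and it is also at least $0\ge2\mu_j-2\lambda_j$. So
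\[
\ell\,g_{h'+\ell}\ge2T_{h'+\ell-1}-\sum_j\min\{2\lambda_j,S'/\ell\}.
\]
Summing over $\ell\in[h-h']$ and using $\sum_\ell\ell\,g_{h'+\ell}\le\sum_\ell T_{h'+\ell-1}$ bounds the remaining loss by the double sum in the statement.
\end{proof}

The additive term has the right order. For $n$ independent arms with equal positive prior variances and equal positive noise variances, $B_h$ stays bounded while the optimal estimation loss is $(nS+o(1))\log h$.

\subsection{Extensions}
The proof of Theorem~\ref{th:upper} covers several variants with the same constant.

\paragraph{Several observations per step.} Suppose that the agent makes $K$ observations per step, with repeats allowed and independent noise, and selects them one at a time by an $\alpha$-greedy rule. Apply Equation~\eqref{eq:master} with horizon $Kh$ and $d=T_0-T_{Kh}$. Since $T$ is nonincreasing and $\tau$ is convex,
\[
K\sum_{t=0}^{h-1}T_{Kt}\le\int_0^{Kh}T+Kd,\qquad\int_0^{Kh}\tau\le K\sum_{t=0}^{h-1}\tau_{Kt}-\frac{Kd}2 .
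\]
As $K+m/2\le CK/2$, we obtain $\sum_{t<h}(T_{Kt}+S)\le C_\alpha\sum_{t<h}(\tau_{Kt}+S)$. The sum on the right is a lower bound on the prediction loss of every policy with $K$ observations per step.

\paragraph{Randomized selection.} It suffices that Equation~\eqref{eq:gain} hold with $g_t$ replaced by its conditional expectation given the history. Apply Lemma~\ref{lem:linear} with that value of $g$, and take expectations in Steps~2--4, which are linear. The bound $3+2\sqrt2$ thus applies to the BatchMax rule of \cite{miller} with any batch size.

\paragraph{Discounting.} The greedy policy does not use $h$. Any nonincreasing nonnegative weighting of the steps in $[h]$ is a nonnegative combination of horizons, so the bound holds for all such weightings simultaneously.

\paragraph{Correlated coins.} Let $\theta\in[0,1]^n$ be a vector of biases with an arbitrary prior, and let $z_{a,t}$ be conditionally independent Bernoulli outcomes. The errors $z_{a,t}-\theta_a$ are uncorrelated with each other and with $\theta$, and they have variances $s_a=\E[\theta_a(1-\theta_a)]$. For a fixed action sequence, the error covariance of the best affine predictor follows Equation~\eqref{eq:update}. Our upper bounds therefore hold for correlated coins, within the class of fixed action sequences and affine predictors.

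\section{Discussion and Future Work}
For independent arms, planning ahead does not reduce the cumulative error. For arbitrarily correlated Gaussian arms, it reduces the cumulative prediction error by a factor of at most $3+2\sqrt2$, and this factor is approached. Theorem~\ref{th:upper} concerns the sum over time and makes no such claim about an individual step.

Several questions remain open. We do not know the exact ratio for the estimation loss, which Theorem~\ref{th:snr} places between $\rho+1$ and $\rho+1.59$. Our lower bound is for greedy policies and does not determine the best ratio attainable in polynomial time. Finally, we have assumed that $\Sigma$ is known. The constants $C_\alpha$ give the exact cost of inaccurate rewards, which may be a useful starting point for policies that learn the covariance over repeated monitoring tasks.

\end{document}
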